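# Two Preconditions Make a Lock: When Autonomous Learners Need a Teacher

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose an action has two preconditions, each from a class that an agent can learn autonomously in the KWIK framework. We ask when the agent can learn to use the action without a teacher. We prove that a KWIK class can be conjoined with every other KWIK class, with polynomial exploration and no demonstrations, if and only if its members are disjunctions of polynomially many fixed features. For preconditions that are linear over the reals, it follows that quasi-polynomial exploration always suffices if and only if the log-rank conjecture of communication complexity holds. We also count demonstrations. When one class has KWIK bound $n$ and $K$ bad episodes are allowed, the worst case is about $n/\log_2 K$. One linear test modulo 2 and one modulo 3 already require $n^{1-o(1)}$ demonstrations.

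## 1 Introduction

An agent that can both explore and watch a teacher has to divide its learning between the two. Walsh, Hewlett and Morrison [1] proposed leaving the KWIK ("Knows What It Knows") learnable parts of a model [2] to exploration, with the teacher demonstrating only when the student announces too low an expected utility. Their examples put action preconditions on both sides of this division. A disjunction of state bits can be learned by trial. A conjunction of many bits is a combination lock and must be demonstrated.

These examples leave a basic case unexamined. Suppose an action has just *two* preconditions, and the student could learn either one alone. When the action fails, the student is not told which was violated. Does it need a teacher? We call a KWIK class *safe* if the answer is no whichever KWIK class supplies the other precondition.

We determine the safe classes. Disjunctions of polynomially many fixed features are safe, by a simple algorithm. Our main theorem shows that nothing else is. If a class with KWIK bound $n$ needs $t$ features to be written as disjunctions, then it has a partner with KWIK bound $O(n^3)$ with which it forms a lock of $t$ combinations. The obstacle is informational, so unlimited computation does not remove it.

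We draw two kinds of consequences. First, the number of features is a standard quantity in communication complexity, and for real-linear preconditions the question becomes equivalent to the log-rank conjecture. Second, we find the worst-case number of demonstrations, including its leading constant, and nearly attain it with two explicit classes that are each learnable by Gaussian elimination.

## 2 Background

We work with noise-free preconditions and deterministic dynamics. All sets are finite, logarithms are base 2, and $[t]=\{1,\dots,t\}$.

### 2.1 Tests and KWIK Learning

A *test* is a function $f:X\to\{0,1\}$. For a class $F$ of tests, let $\neg F=\{1-f:f\in F\}$. For classes $F$ on $X$ and $G$ on $Y$, let $F\wedge G$ consist of the tests $(x,y)\mapsto f(x)g(y)$.

**Definition 1.** *A class $F$ has* KWIK bound $n\ge1$ *if some deterministic learner, for every target $f\in F$ and every input sequence, answers each input $x$ with $f(x)$ or $\perp$, and answers $\perp$ at most $n$ times. It is told $f(x)$ after each $\perp$.*

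We query a learner by running a temporary copy of it. Its state changes only when we *feed* it a label for an input on which it answers $\perp$. We assume it still returns some answer after being fed false labels.

Two standard facts will be used.

- If the tests in $F$ span a space of dimension $n$ over some field, then $F$ has KWIK bound $n$. Write $f(x)=w_f\cdot\psi(x)$ with $n$-dimensional vectors, and answer whenever $\psi(x)$ lies in the span of the vectors already labeled.
- If $F$ has KWIK bound $n$, then $|F|\le2^n$. Present all inputs in a fixed order. The labels received, padded to $n$ bits, determine the target.

### 2.2 Apprenticeship Learning with Value Communication

A *domain* for a class $\mathcal H$ is a deterministic, finite-horizon, undiscounted MDP. The student knows all of it except the precondition $h\in\mathcal H$ of one *guarded* action. Each state supplies a known input to $h$. Where the guarded action is available, it has a known effect and reward if $h=1$, and it visibly fails otherwise. Every nonterminal state also offers an unguarded action. A domain for $F\wedge G$ may use any pairs $(x,y)$, so the two tests may read the same state variables.

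We use the protocol of [1], with a fixed $\epsilon\in(0,1/2)$. In each episode the student sees a start state and announces a utility $U_A$. The teacher has a deterministic policy that never makes a failing attempt, with value $V_T$ from that state. It shows a trace exactly when $U_A<V_T-\epsilon/2$. The student then acts. The episode is *bad* if the student's policy has value below $V_T-\epsilon$.

The following is the Teacher Interaction (TI) criterion of [1] with an explicit exploration budget.

**Definition 2.** *$\mathrm{TI}_K(\mathcal H)$ is the least $D$ for which every domain for $\mathcal H$ has a student with the following guarantee. For every $h\in\mathcal H$, teacher and sequence of start states, with probability at least $1/2$ there are at most $D$ traces and at most $K$ bad episodes.*

Our upper bounds use deterministic students. Our lower bounds allow randomized students and stochastic policies.

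## 3 Exploring Two Preconditions at Once

We begin with the property to be characterized and the quantity that characterizes it.

**Definition 3.** *A sequence of classes $(F_n)$ with polynomial KWIK bounds is* safe *if, for every sequence $(G_n)$ with polynomial KWIK bounds, there is a polynomial $K$ with $\mathrm{TI}_{K(n)}(F_n\wedge G_n)=0$ for all $n$.*

**Definition 4.** *The* disjunctive dimension *$d(F)$ is the least number of features $\phi:X\to\{0,1\}$ such that every $f\in F$ is the disjunction of some of them.*

View $F$ as a matrix with entries $f(x)$. A *one* is a pair $(f,x)$ with $f(x)=1$, and a *rectangle* is a set $R\times C$ of ones. Then $d(F)$ is the least number of rectangles covering all the ones. Indeed, a feature $\phi$ gives the rectangle $\{f:\phi\le f\}\times\phi^{-1}(1)$, and a rectangle $R\times C$ gives the indicator of $C$ as a feature.

### 3.1 Mistakes and Locks

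A mistake of a hypothesis $\hat h$ is *pessimistic* if $\hat h=0$ and $h=1$, and *optimistic* in the opposite case. The next lemma is the deterministic form of the argument in [1].

**Lemma 1.** *Suppose a procedure maintains a hypothesis and is updated only on mistakes. Suppose that for every target in $\mathcal H$, every sequence of updates contains at most $M_0$ pessimistic and $M_1$ optimistic mistakes. Then $\mathrm{TI}_{M_0+M_1}(\mathcal H)\le M_0$.*

*Proof.* The student finds a best plan that uses the guarded action only where $\hat h=1$, assuming success there, and announces its return.

If a trace is shown, then $V_T>U_A$, so the trace is not such a plan. It therefore exhibits a pessimistic mistake. The student updates on that mistake and finishes the episode arbitrarily.

Otherwise the student follows its plan. Either it earns $U_A\ge V_T-\epsilon/2$, or an attempt fails and it updates on that optimistic mistake. So every trace costs a pessimistic mistake, and every bad episode costs a mistake of some kind. $\square$

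**Definition 5.** *$\mathcal H$* contains $m$ locks of size $t$ *if there are inputs $z_{i,j}$, for $i\in[m]$ and $j\in[t]$, and tests $h_c\in\mathcal H$, for $c\in[t]^m$, such that $h_c(z_{i,j})=1$ exactly when $j=c_i$.*

**Lemma 2.** *If $\mathcal H$ contains $m$ locks of size $t\ge5m(K+1)$, then $\mathrm{TI}_K(\mathcal H)\ge m$.*

*Proof.* From start state $i$, let $\lceil\log t\rceil$ binary choices select a combination $j$ and lead to a state with input $z_{i,j}$. The guarded action is available only there, and the episode ends after one more action. Success pays 1 and everything else pays 0. The teacher always succeeds, so $V_T=1$ and its decision to show a trace depends only on the announcement.

Choose $c$ uniformly, and present each start state in turn for a block of $K+1$ episodes. Fix the student's random bits and $c_1,\dots,c_{i-1}$. Simulate block $i$ as if every attempt failed, stopping if a trace becomes due. Each simulated episode *names* at most two combinations: the one tried, and any that its policy tries with probability above $1/2$. The simulation does not depend on $c_i$, so $c_i$ is named with probability at most $2(K+1)/t$.

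If $c_i$ is not named, the real block agrees with the simulation. It then contains a trace or consists of $K+1$ bad episodes. By a union bound, with probability at least $3/5$ there are at least $m$ traces or more than $K$ bad episodes. The same holds for some fixed $c$. $\square$

### 3.2 Assigning Blame

A failure is hard to use because either test may have caused it. Algorithm 1 runs one copy of the learner for $G$ per feature. Each copy assumes that its feature guarantees the first test, and so blames the second.

---
**Algorithm 1** Blame-by-Feature

1. **Input:** a set $V$ of features, a learner for $G$ with KWIK bound $k$, and $b\in[2,\infty]$.
2. Give each $\phi\in V$ a fresh copy $L_\phi$ of the learner, and mark $\phi$ live.
3. A feature $\phi\in V$ *votes* at $(x,y)$ if it is live, $\phi(x)=1$ and $L_\phi(y)\ne0$.
4. Set $\hat h(x,y)=1$ exactly when more than $|V|/b$ features vote.
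5. **On an optimistic mistake** at $(x,y)$, for each voter $\phi$: if $L_\phi(y)=\perp$ and $L_\phi$ has been fed fewer than $k$ labels, feed it $(y,0)$. Otherwise mark $\phi$ dead, leaving it in $V$.
6. **On a pessimistic mistake**, replace $V$ by the set of voters.
---

**Theorem 1.** *Let $G$ have KWIK bound $k$.*

*(i) $\mathrm{TI}_K(F\wedge G)=0$ for $K=(k+1)\,d(F)$.*

*(ii) If $F$ has KWIK bound $n$ and $2\le b<\infty$, then $\mathrm{TI}_K(F\wedge G)\le n/\log b$ for $K\ge n+b(k+1)(n+1)$.*

*Proof.* Let the target be $f\wedge g$, and call $\phi$ *sound* if $\phi\le f$. If a sound feature votes at a failure, then $f(x)=1$, so $g(y)=0$. By induction its learner is fed only correct labels. At such a failure that learner must therefore answer $\perp$, and must have been fed fewer than $k$ labels. Hence a sound feature never dies, and while in $V$ it votes whenever $\phi(x)=g(y)=1$. Every feature, sound or not, votes at no more than $k+1$ optimistic mistakes.

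For (i), use the $d(F)$ features of Definition 4 and $b=\infty$. Whenever $f(x)g(y)=1$ some sound feature votes, so there are no pessimistic mistakes. There are at most $(k+1)d(F)$ optimistic ones.

For (ii), start with $V=F$. The feature $f$ is sound and always remains in $V$. Each pessimistic mistake divides $|V|$ by at least $b$, so there are at most $n/\log b\le n$ of them. While $V$ is unchanged, each optimistic mistake uses more than $|V|/b$ of at most $(k+1)|V|$ votes. So there are at most $b(k+1)(n+1)$ optimistic mistakes in all.

Lemma 1 gives both statements. $\square$

Part (i) covers classes with polynomially many tests or inputs. It also covers tests that depend on a constant number of unknown state bits, taking all short conjunctions as features.

## 4 Characterizing the Safe Classes

One might expect the KWIK bounds of two tests simply to multiply. They do not.

**Example 1.** *Let the secret $A$ and the input $B$ be 5-element subsets of $[v]$. The first test asks whether $|A\cap B|$ is odd, and is linear modulo 2 in $v$ coordinates. The second asks whether $|A\cap B|\equiv2\pmod3$. It equals $\binom{|A\cap B|}{2}\bmod 3$, so it is linear modulo 3 in $\binom v2$ coordinates. Both tests pass only if $B=A$. The product of the two KWIK bounds is $O(v^3)$, but the conjunction is a lock of size $\binom v5$.*

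### 4.1 Theoretical Properties

We now build a partner for an arbitrary class. Each partner test is the negation of a test from $F$, changed at one input, so the two tests pass together only at that input. The work lies in placing these exceptions so that the partner stays KWIK learnable.

**Definition 6.** *A* chain *in $F$ is a sequence $(f_1,x_1),\dots,(f_L,x_L)$ with $f_a(x_a)=1$ for all $a$, and $f_b(x_a)=0$ whenever $a<b$. Let $\ell(F)$ be the greatest length of a chain.*

The inputs of a chain are necessarily distinct. The following relation between chains and KWIK bounds is elementary.

**Lemma 3.** *If $F$ has KWIK bound $n$, then $\ell(F),\ell(\neg F)\le n+1$. Conversely, every class $F$ has KWIK bound $\ell(F)+\ell(\neg F)$.*

*Proof.* Given a chain, present $x_1,\dots,x_{L-1}$ with target $f_L$. At $x_a$, the tests $f_a$ and $f_L$ agree on all earlier inputs and disagree on the current one. The learner must answer $\perp$, so $L-1\le n$. The same applies to $\neg F$.

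For the converse, answer $\perp$ only when tests consistent with the labels so far disagree. For each such round with label 0, choose a consistent test that gives 1. These tests and inputs form a chain in $F$. Likewise, the rounds with label 1 give a chain in $\neg F$. $\square$

The next lemma chooses the exceptions.

**Lemma 4.** *Let $F$ have KWIK bound $n$, and put $q=n+1$ and $t=d(F)\ge1$. There is a list of $t$ ones, possibly with repetitions, such that every rectangle contains fewer than $12q^2$ entries of the list.*

*Proof.* Delete duplicate and all-zero columns from the matrix of $F$. This changes neither $d(F)$ nor the claim.

We first count maximal rectangles. In a maximal rectangle $R\times C$, the set $C$ is the common support of the tests in $R$, and $C$ determines $R$. Starting from $X$, repeatedly choose a test $f_a\in R$ that vanishes at some $x_a$ in the current set, and intersect the current set with the support of $f_a$. The process ends at $C$. Since $f_b(x_a)=1$ for $b<a$, the chosen pairs in reverse order form a chain in $\neg F$. Thus at most $q$ tests determine $C$, and there are at most
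$$(2^n+1)^q\le2^{q^2}$$
maximal rectangles.

Each column $x$ has a different set $\{f:f(x)=1\}$, which is the row set of a maximal rectangle. So the matrix has at most $2^n2^{q^2}\le2^{2q^2}$ ones.

Put $p=2q^2/t$. We claim there is a nonempty set $E$ of ones such that no rectangle contains more than a fraction $p$ of $E$. This is trivial if $t\le2q^2$. Otherwise $t>8$. If there were no such $E$, then $t-1$ greedily chosen rectangles would leave at most
$$2^{2q^2}e^{-p(t-1)}=\exp\!\Big(2q^2\big(\ln2-\tfrac{t-1}{t}\big)\Big)<1$$
ones uncovered, contradicting $d(F)=t$.

Draw $t$ entries independently and uniformly from $E$, and put $u=12q^2$. A fixed rectangle contains at least $u$ of them with probability at most
$$\binom tu p^u\le(etp/u)^u=(e/6)^u<2^{-u}.$$
A union bound over the maximal rectangles finishes the proof. $\square$

**Theorem 2.** *Let $F$ have KWIK bound $n$ and $d(F)\ge1$. There is a class $G$ with KWIK bound $20(n+1)^3$ such that $F\wedge G$ contains a lock of size $d(F)$.*

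*Consequently, a sequence $(F_n)$ with polynomial KWIK bounds is safe if and only if $d(F_n)$ is polynomially bounded.*

*Proof.* Take the list $(f_1,x_1),\dots,(f_t,x_t)$ from Lemma 4, with $q=n+1$ and $u=12q^2$. Define $G=\{g_1,\dots,g_t\}$ on $[t]$ by
$$g_i(j)=\begin{cases}1&\text{if }j=i,\\ 1-f_i(x_j)&\text{if }j\ne i.\end{cases}$$
Then $f_i(x_j)g_i(j)=1$ exactly when $i=j$, so the inputs $(x_j,j)$ form a lock of size $t$. By Lemma 3 it remains to bound the chains in $G$ and in $\neg G$.

*Chains in $G$.* Let $(g_{i_a},j_a)_a$ be a chain. For $a<b$ we have $g_{i_b}(j_a)=0$, and therefore
$$f_{i_b}(x_{j_a})=1.\tag{1}$$
A term with $i_a\ne j_a$ has $f_{i_a}(x_{j_a})=0$. By (1) these terms give a chain in $\neg F$, so there are at most $q$ of them.

The other terms have $i_a=j_a$, and correspond to distinct positions in the list. Suppose there are at least $(q+1)u$ of them. In chain order, form $q+1$ consecutive groups of $u$ such terms. The tests $f_{i_a}$ and inputs $x_{j_a}$ of one group cannot form a rectangle, because it would contain $u$ entries of the list. So each group supplies a test $f$ and an input $x$ with $f(x)=0$. By (1), a test from a later group equals 1 on an input from an earlier group. These $q+1$ pairs give a chain in $\neg F$, which is impossible. Hence
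$$\ell(G)\le q+(q+1)u.$$

*Chains in $\neg G$.* Let $(1-g_{i_a},j_a)_a$ be a chain. Then $g_{i_a}(j_a)=0$, so $f_{i_a}(x_{j_a})=1$. For $a<b$ we have $g_{i_b}(j_a)=1$, so either $f_{i_b}(x_{j_a})=0$ or $i_b=j_a$.

Join $a<b$ by an edge when $i_b=j_a$. The $j_a$ are distinct, so each $b$ has at most one earlier neighbor, and the graph can be properly colored with two colors. Each color class gives a chain in $F$. Hence $\ell(\neg G)\le2q$.

Since $q\ge2$, the KWIK bound of $G$ is at most $3q+12q^2(q+1)\le20q^3$.

Finally, if $d(F_n)$ is polynomially bounded, then $(F_n)$ is safe by Theorem 1(i). Conversely, the partners just constructed have polynomial KWIK bounds. By Lemma 2, $\mathrm{TI}_{K(n)}(F_n\wedge G_n)=0$ forces $d(F_n)<5(K(n)+1)$. $\square$

The hard domain has a single start state. Its horizon is at most $n+1$, because $d(F)\le|F|\le2^n$.

### 4.2 Real-Linear Preconditions

Call a class of tests *real-linear of dimension $n$* if its matrix has rank at most $n$ over the reals. Such a class has KWIK bound $n$.

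The *log-rank conjecture* [3] asserts that a Boolean matrix of real rank $n$ has deterministic communication complexity polylogarithmic in $n$. We use a theorem of Lovász and Saks [3]: if a Boolean matrix has rank $n$ and its ones can be covered by $t$ rectangles, then its deterministic communication complexity is $O(\log(n+2)\log(t+2))$.

**Corollary 1.** *The log-rank conjecture holds if and only if there is a function $K(n)=2^{\operatorname{polylog}n}$ such that $\mathrm{TI}_{K(n)}(F\wedge G)=0$ whenever $F$ is real-linear of dimension $n$ and $G$ has KWIK bound $n$.*

*Proof.* A protocol that exchanges $c$ bits partitions the ones into at most $2^c$ rectangles. So the conjecture gives $d(F)\le2^{\operatorname{polylog}n}$, and Theorem 1(i) applies.

Conversely, let $F$ consist of the rows of a Boolean matrix of rank $n\ge1$, and take its partner from Theorem 2. Apply the hypothesis with $n'=20(n+1)^3$. Lemma 2 gives $d(F)<5(K(n')+1)$. The Lovász–Saks theorem then bounds the communication complexity by a polylogarithm of $n$. $\square$

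The next section shows unconditionally that polynomial exploration is not enough for real-linear classes.

## 5 Counting Teacher Traces

One lock costs only one trace. To force more, we place locks side by side. Let $F^m$ be the class on $[m]\times X$ whose tests are $(i,x)\mapsto f_i(x)$, for arbitrary $f_1,\dots,f_m\in F$. This operation multiplies KWIK bounds and linear dimensions by at most $m$. If $F\wedge G$ contains a lock of size $t$, then $F^m\wedge G^m$ contains $m$ such locks.

**Theorem 3.** *Let $F$ be the class of parities $x\mapsto w\cdot x\bmod2$ on $\{0,1\}^n$.*

*(i) Suppose $r=\lceil\log(10n(K+1))\rceil\le n$. Some class $G$ with KWIK bound $160n^3$ has $\mathrm{TI}_K(F\wedge G)\ge\lfloor n/r\rfloor$.*

*(ii) Let $G$ be the class of tests "$w'\cdot y\equiv1\pmod3$" on $\{0,1\}^n$. Both $F$ and $G$ are KWIK learnable in polynomial time, but $\mathrm{TI}_{K(n)}(F\wedge G)\ge n^{1-o(1)}$ for every polynomial $K$.*

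*Proof.* (i) The parity matrix on $r$ bits has $(2^r-1)2^{r-1}$ ones. If $R\times C$ is a rectangle and $w_0\in R$, then $R+w_0$ is orthogonal to $C$, so $|R||C|\le2^r$. The disjunctive dimension is therefore at least
$$\lceil(2^r-1)/2\rceil=2^{r-1}\ge5n(K+1).$$

Take the partner from Theorem 2, and place $m=\lfloor n/r\rfloor$ copies side by side. The resulting partner has KWIK bound $20m(r+1)^3\le160n^3$. The $m$ parities combine into one parity on $n$ bits: concatenate their weight vectors, and let the inputs of copy $i$ vanish outside block $i$. Lemma 2 applies.

(ii) Modulo 3, a test in $G$ equals $1-(w'\cdot y-1)^2$. It is thus linear in at most $(n+1)^2$ monomials, and Gaussian elimination is a KWIK learner for each class.

For the lower bound we extend Example 1, using a set system from explicit Ramsey constructions [4, 5, 6]. Put $t=5n(K+1)$ and $z=\lceil\sqrt{\log t}\rceil+1$. Choose a power $P$ of 2 and a power $Q$ of 3 in $[z,3z)$, and put $s=PQ-1$. Then $\log t\le s<9z^2$, so $[2s]$ has at least $2^s\ge t$ subsets of size $s$.

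For each such subset $A$, let $\alpha_A$ be the indicator vector of its $(P-1)$-element subsets, and $\beta_A$ that of its $(Q-1)$-element subsets. Then
$$\alpha_A\cdot\alpha_B=\binom{|A\cap B|}{P-1},\qquad \beta_A\cdot\beta_B=\binom{|A\cap B|}{Q-1}.$$
By Lucas' theorem, for a prime $p$ the number $\binom{j}{p^a-1}$ is 1 modulo $p$ if $p^a$ divides $j+1$, and is 0 modulo $p$ otherwise. So the two tests with weights $(\alpha_A,\beta_A)$ both pass on $(\alpha_B,\beta_B)$ exactly when $PQ$ divides $|A\cap B|+1$, that is, when $A=B$.

This is a lock of size at least $t$ whose vectors have length at most
$$r=(18z^2)^{3z}=2^{O(\sqrt{\log t}\,\log\log t)}=n^{o(1)}.$$
Place $\lfloor n/r\rfloor$ copies in disjoint blocks of coordinates and apply Lemma 2. $\square$

Part (i) matches Theorem 1(ii), in which we may take $\log b=\log K-O(\log n)$.

**Corollary 2.** *Suppose $\log K/\log n\to\infty$ and $\log K=o(n)$. The maximum of $\mathrm{TI}_K(F\wedge G)$, over all $F$ with KWIK bound $n$ and all $G$ with KWIK bound $160n^3$, is $(1+o(1))\,n/\log K$.*

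For real-linear classes we use a theorem of Göös [7]. There is a constant $c>1$ such that, for infinitely many $r$, some Boolean matrix has its ones partitioned into $r$ rectangles, while covering its zeros takes at least $2^{(\log r)^c}$ all-zero rectangles.

**Corollary 3.** *Let $K$ be a polynomial. For infinitely many $n$, some real-linear $F$ of dimension $n$ and some $G$ with KWIK bound $n^{1+o(1)}$ satisfy $\mathrm{TI}_{K(n)}(F\wedge G)\ge n^{1-o(1)}$.*

*Proof.* The complement of Göös's matrix is a class $F_0$ of rank at most $r+1$ with $d(F_0)\ge2^{(\log r)^c}$. Let $G_0$ be its partner from Theorem 2. Put $m=\lceil2^{(\log r)^{(1+c)/2}}\rceil$ and $n=m(r+1)$. Then $r=n^{o(1)}$, and $d(F_0)$ is superpolynomial in $n$. Apply Lemma 2 to $F_0^m\wedge G_0^m$. $\square$

**Remark 1.** *Göös's matrices themselves have rank and disjunctive dimension at most $r$, so they are safe, while their complements are not. Negation preserves KWIK bounds but does not preserve safety.*

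## 6 Related Work and Conclusions

The protocol, the TI criterion and the role of pessimistic mistakes come from [1], which builds on [8]. The trade-off between mistakes and $\perp$ answers was introduced in [9] and sharpened for disjunctions in [10]. The voting threshold in Algorithm 1 adapts the finite-class algorithm of [9]. Li et al. [2] combine KWIK learners over unions, input partitions and cross products. In those constructions the relevant component learner sees its own label, which a failed conjunction does not reveal.

The closest results on Boolean combinations are those of Alon et al. [11] and Ghazi et al. [12]. They bound the mistake bound of a combined class, and show that the threshold dimension can grow exponentially for specially constructed classes. Theorem 2 concerns exploration, and decides for each KWIK class whether any partner causes a superpolynomial increase.

Several of our tools have earlier sources. Chains are triangular submatrices, whose relation to maximal rectangles is studied in [3]. They are also a one-sided form of the combinatorial eluder dimension [13]. Pairing an object with its complement to expose a fractional covering number goes back to work on strong graph products [14, 15]. What has to be added here is control of every chain in the partner, including those that leave the diagonal. The set system in Theorem 3(ii) is a variant of those in [4, 5, 6], and only its use to count demonstrations is new.

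Our upper bounds assume noise-free dynamics and an exact planner. The partner in Theorem 2 is obtained by sampling, and we do not claim that its learner is computationally efficient. We have also determined the number of traces only in the worst case, and not for each unsafe class.

We have shown that an agent able to learn each of two preconditions alone may need $n^{1-o(1)}$ demonstrations to learn them together. Among KWIK classes, those that never create a need for a teacher are exactly the disjunctions of polynomially many features.
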